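# Constant Gaps for Coded Caching with Nonuniform Popularity: Short Proofs and Corrections

Claude

*Autonomous unpublished manuscript*

The main result of Wang, Tian and Liu [1], stated as their Lemmas 3–5, bounds the limiting ratio of an achievable rate to a cut-set bound. It assumes $K$ users, $N$ contents, a fixed cache size $M$ and Zipf popularity with exponent $v\ne1$. Theorem 2 below proves this result from two elementary estimates. It gives the constants of [1] when $v>1$ and $K\ge N^v$, and when $v<1$ and $K\ge N$. For $v<1$ and $K\le N$ it has an extra factor $e^vM$.

The result cannot be proved in the full range printed in [1], because it is false there (Theorem 3). With a different caching distribution, Theorem 4 recovers order optimality within a factor of 6 for every popularity law, every $K$ and $N$, and $1\le M<N$. All proofs are self-contained.

***Setting:*** The contents $W_1,\dots,W_N$ are independent uniform strings of $F$ bits. User $k$ fills a cache $Z_k$ of $MF$ bits, where $0<M<N$, and then requests content $d_k$. The requests are i.i.d. with law $P$, where $p_1\ge\dots\ge p_N>0$. The server broadcasts a message $X_d$ of $R_dF$ bits, and each user decodes its content from $X_d$, $d$ and its own cache.

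Let $R^*$ be the infimum of $\mathbb E R_d$ over all schemes whose error probability vanishes as $F\to\infty$. This limit is taken first. Entropies are measured in units of $F$ bits, and the $o(F)$ terms from Fano's inequality and the law of large numbers are omitted.

A caching distribution $Q$ specifies fractions $x_i=q_iM\in[0,1]$ with sum $M$. Each user stores each bit of $W_i$ independently with probability $x_i$. The delivery rule $\Gamma$ of [2] treats each nonempty set $S$ of users in turn. For each $k\in S$ it takes the bits of $W_{d_k}$ stored by exactly the users in $S\setminus\{k\}$, and it sends the XOR of these zero-padded segments.

Let $D$ be the number of distinct requests, and put

$$f(x)=\sum_{k=1}^K(1-x)^k,\qquad g(D)=\max_{1\le k\le D}\Big(k-\frac{kM}{\lfloor D/k\rfloor}\Big).$$

The function $f$ is nonnegative and decreasing for $x\le1$, and $f(x)=\frac{1-x}{x}\big(1-(1-x)^K\big)$ for $x\neq0$. The upper and lower bounds of [1] are

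$$R^{ub}=\mathbb E f\big(\min_k x_{d_k}\big),\qquad R^{lb}=\mathbb E\,g(D).$$

Since $\mathbb ED=\sum_i\big(1-(1-p_i)^K\big)$, we have

$$\sum_i\big(1-e^{-Kp_i}\big)\le\mathbb ED\le\sum_i\min\{1,Kp_i\}.\tag{1}$$

***Lemma 1 ([2], [1]):*** The rule $\Gamma$ serves all requests at rate

$$\sum_{S\ne\emptyset}\ \max_{k\in S}\ x_{d_k}^{|S|-1}(1-x_{d_k})^{K-|S|+1}.\tag{2}$$

If all $x_{d_k}$ equal $x$, this rate is $f(x)$.

***Proof:*** User $k\in S$ stores every segment in the XOR for $S$ except its own, so it recovers its own. These segments together contain all the bits it lacks. The terms in (2) are the segment lengths, and the last claim is the binomial theorem. ∎

***Theorem 1 (the bounds of [1]):*** For every $P$ and every caching distribution, $R^{lb}\le R^*\le R^{ub}$.

***Proof:*** Given the requests, let $x=\min_kx_{d_k}$. Using shared randomness, keep each stored bit of a requested content $i$ with probability $x/x_i$, and disregard the others. Then $\Gamma$ has rate $f(x)$. Thus $R^{ub}$ is the expected rate of $\Gamma$ preceded by this lowering of the fractions, a substitution also made in the proof of [1, Theorem 3].

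For the lower bound, fix $d$ and $k\le D$, and put $m=\lfloor D/k\rfloor$. There are $m$ rearrangements of $d$ in which users $1,\dots,k$ together request $mk$ different contents. Apply one uniformly random permutation of the users to all $m$ vectors. Then $k$ caches and the $m$ messages determine $mk$ contents, so the $m$ rates sum to at least $mk-kM$. Each permuted vector is a uniform rearrangement of $d$. Hence the mean rate over the rearrangements of $d$ is at least $k-kM/m$. These rearrangements are equally likely under $P$, so it remains to maximize over $k$ and take expectations. ∎

***Zipf popularity:*** In Theorems 2 and 3, $M>0$ and $v\ge0$ are fixed, $K,N\to\infty$, and $p_i=i^{-v}/\sum_{j\le N}j^{-v}$. Write $\mu=M/N$ and $\varepsilon=v/(K-1)$. The caching distribution is the $Q^\dagger$ of [1]:

$$1-x_i=(N-M)\frac{p_i^{-1/(K-1)}}{\sum_jp_j^{-1/(K-1)}}=(N-M)\frac{i^\varepsilon}{\sum_jj^\varepsilon}.$$

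This formula can make some $x_i$ negative. In that case $R^{ub}$ is evaluated formally, as in [1]. By (3) below, this does not happen when $K\ge1+vN/M$.

Fix $0<c<M/(M+1)$ and let

$$C=\frac{M-c}{cM-c^2-c^2M}.$$

The restriction on $c$ is implicit in [1], since $C$ is negative just beyond this range.

***Theorem 2 (main theorem):*** Let $\rho=\limsup R^{ub}/R^{lb}$.

1) If $v>1$ and $K\ge aN^v$ for a constant $a>0$, then $\rho\le C/(1-e^{-a/\zeta(v)})$.
2) If $v<1$ and $K\ge N$, then $\rho\le C/(1-e^{v-1})$.
3) If $v<1$ and $K\le N$, then $\rho\le e^vMC/(1-e^{v-1})$.

Case 1 with $a=1$ is the bound of [1, Lemma 3], and case 2 is the bound of [1, Lemma 4]. Case 3 gives [1, Lemma 5] for $v<1$, with its unspecified constant $\lambda'$ depending on $M$ and $v$.

***Proof:*** Since $\sum_jj^\varepsilon\ge\int_0^Nt^\varepsilon dt=N^{1+\varepsilon}/(1+\varepsilon)$, we have $1-x_i\le(1-\mu)(1+\varepsilon)$. Therefore

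$$x_i\ge\mu-\varepsilon\quad\text{for all }i,\qquad R^{ub}\le T:=f(\mu-\varepsilon).\tag{3}$$

Next let $\ell=\lfloor M/c\rfloor$. Then $M<M/c-1<\ell\le M/c$, so

$$\frac1\ell\Big(1-\frac M\ell\Big)\ge\frac cM\Big(1-\frac{cM}{M-c}\Big)=\frac1{CM}.$$

If $D\ge\ell$, the choice $k=\lfloor D/\ell\rfloor$ gives $g(D)\ge(D/\ell-1)(1-M/\ell)$. If $D<\ell$, then $D/(CM)<1$, and $k=1$ gives $g(D)\ge1-M$. In either case $g(D)\ge D/(CM)-M-1$, so

$$R^{lb}\ge\frac{\mathbb ED}{CM}-M-1.\tag{4}$$

In each case below $\mathbb ED\to\infty$. Hence $\rho\le C\limsup MT/\mathbb ED$, and we only need to compare $MT$ with $\mathbb ED$.

1\) Here $\varepsilon=o(\mu)$, so $MT\le M/(\mu-\varepsilon)=(1+o(1))N$. Every $Kp_i$ is at least $a/\zeta(v)$, so (1) gives $\mathbb ED\ge N(1-e^{-a/\zeta(v)})$.

2\) Put $r=1-\mu+\varepsilon>0$, so that $T=r+\dots+r^K$. The inequality $r^k+r^{K+1-k}\le1+r^{K+1}$ gives $T\le\frac K2(1+r^{K+1})$. As $\varepsilon K\le2$,

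$$\frac{MT}N=(1-r)T+\varepsilon T=r-r^{K+1}+\varepsilon T\le r+\frac{\varepsilon K}2\longrightarrow1+\frac v2.$$

Put $b=1-v$. From $\sum_jj^{-v}\le N^b/b$ we get

$$Np_i\ge b\,(i/N)^{-v}\ge b-bv\ln(i/N).\tag{5}$$

Thus $e^{-Kp_i}\le e^{-b}(i/N)^{bv}$, and (1) yields

$$\liminf\frac{\mathbb ED}N\ge1-\frac{e^{-b}}{1+bv}\ge\Big(1+\frac v2\Big)(1-e^{-b}).$$

For the last step, multiply $e^b-1\le\frac{2b}{2-b}\le\frac{2b}{1+bv}$ by $ve^{-b}/2$ and add $1-e^{-b}$. The factors $1+v/2$ cancel in the ratio.

3\) Here $T\le K(1+\varepsilon)^K=(e^v+o(1))K$. By (1), (5) and concavity, $\mathbb ED\ge N(1-e^{-bK/N})\ge K(1-e^{-b})$. ∎

***Theorem 3 (failure in the remaining range):***

1) If $v>1$ and $K/(N\ln N)\to\infty$, then
$$\frac{R^{ub}}{R^{lb}}\ge\frac{R^{ub}}{R^*}\ge(1-o(1))\,\frac{v-1}{vM}\cdot\frac N{K^{1/v}}.$$
2) If $v<1$ and $K\le N/M+2$, then $\liminf R^{ub}/R^{lb}\ge2M/e$.

***Proof:*** In both cases $\mathbb ED\to\infty$ by (1), so $R^{lb}$ is eventually positive by (4). Also, $\sum_jj^\varepsilon\le N^{1+\varepsilon}$ gives

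$$1-x_i\ge(1-\mu)(i/N)^\varepsilon.\tag{6}$$

1\) By (6), $x_i\le\mu+\varepsilon\ln N=(1+o(1))\mu$. Since $K\mu\to\infty$, it follows that $R^{ub}\ge(1-o(1))N/M$. Sending each requested content once shows that

$$R^*\le\mathbb ED\le\int_0^\infty\min\{1,Kt^{-v}\}\,dt=\frac v{v-1}K^{1/v}.$$

2\) The probability that a given request has index at least $N/2$ tends to $1-2^{v-1}>0$. So with probability tending to 1, some request does. By (6),

$$R^{ub}\ge(1-o(1))\,K(1-\mu)^K2^{-\varepsilon K}\ge(1-o(1))\frac K{2e}.$$

On the other hand, $g(D)\le\max_k(k-k^2M/D)\le D/(4M)\le K/(4M)$. ∎

***Remark 1:*** Theorem 3 gives three counterexamples. In each, $Q^\dagger$ is a valid caching distribution for large $N$.

- If $K=\lceil N^u\rceil$ with $1<u<v$, the ratio tends to infinity. So [1, Lemma 5] is false for $v>1$.
- If $v>1$ and $K=\lceil aN^v\rceil$, the lower limit of the ratio is unbounded as $a\to0$. So the constant in [1, Lemma 3] must depend on $a$.
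- If $v=c=1/2$, $M=20$ and $K=\lceil N/20\rceil+1$, then [1, Lemma 4] asserts a limit below $10.5$, while the lower limit exceeds $14.7$.

Moreover, for $c=1/2$ we have $C\to4$ as $M\to\infty$. So a factor of order $M$ is necessary in case 3 of Theorem 2.

***Theorem 4 (all regimes):*** Let $K$, $N$, $P$ and $0<M<N$ be arbitrary, and put

$$u_i=\min\{Kp_i,\,1,\,1/M\},\qquad h_i=\min\{1,(i-M)_+\},\qquad U=\sum_ih_iu_i.$$

Then $U/6\le R^*\le U$. If $M\ge1$, then $\Gamma$ with an explicit caching distribution, and without any lowering step, has expected rate at most $U\le6R^*$.

***Proof:*** Note that $\sum_i(1-h_i)=M$.

1\) *Upper bound.* If $M<1$, all users store the same $MF$ bits of $W_1$, and the server sends the missing part of each requested content once. The expected rate is at most $U$.

Now let $M\ge1$, and let $n$ be the number of contents with $Kp_i\ge1/M$. If $n\le M$, take $x_i=1-h_i$. Replacing each maximum in (2) by a sum bounds the expected rate by $\sum_ih_iKp_i=U$.

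If $n>M$, take $x_i=M/n$ for $i\le n$ and $x_i=0$ otherwise. In (2), a request beyond $n$ contributes only to a singleton $S$. The expected rate is therefore at most

$$f(M/n)+K\sum_{i>n}p_i\le\frac{n-M}M+K\sum_{i>n}p_i=U.$$

2\) *Lower bound.* Put $\lambda=u_{\lfloor M\rfloor+1}$ and $w_i=\min\{u_i,\lambda\}$. Then $w_i=u_i$ when $h_i>0$, and $w_i=\lambda$ when $h_i<1$. Hence

$$\sum_iw_i=U+\lambda M,\qquad\lambda M\le1,\qquad\lambda\le1.$$

Fix any scheme, together with any shared randomness it uses. Independently for each user, *mark* a user who requests $i$ with probability $w_i/(Kp_i)$. Let $J_k$ be the number of marked users before user $k$. Let $Y_k$ consist of $Z_k$ and the caches and requested contents of those $J_k$ users. All entropies below are computed with the requests and marks fixed.

User $k$ decodes $W_{d_k}$ from $(X_d,Y_k)$, so

$$H(X_d\mid Y_k)=H(W_{d_k}\mid Y_k)+H(X_d\mid Y_k,W_{d_k}).$$

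If $k$ is marked, every later $Y_{k'}$ contains $(Y_k,W_{d_k})$. Iterating over the marked users gives

$$R_d\ge\sum_{k\text{ marked}}H(W_{d_k}\mid Y_k).$$

User $k$ requests $i$ and is marked with probability $w_i/K$, independently of the earlier requests and marks. Therefore

$$\mathbb ER_d\ge\frac1K\sum_{k=1}^K\mathbb EA_k,\qquad A_k=\sum_iw_iH(W_i\mid Y_k)\ge0.$$

The contents are independent, so $\sum_iI(W_i;Y_k)\le H(Y_k)\le M+(M+1)J_k$. Since $w_i\le\lambda$,

$$A_k\ge U+\lambda M-\lambda\big(M+(M+1)J_k\big)\ge U-2J_k.$$

As $A_k\ge0$ and $J_k$ is a nonnegative integer, this implies $A_k\ge U-\min\{U,2\}J_k$. Finally, $\mathbb EJ_k\le(U+1)(k-1)/K$ and $\min\{U,2\}(U+1)\le3U$. Thus

$$\mathbb ER_d\ge\frac UK\sum_{k=1}^K\Big(1-\frac{3(k-1)}K\Big)_+\ge U\int_0^1(1-3t)_+\,dt=\frac U6.\qquad∎$$

***Remark 2 (earlier work):*** The cut-set argument in Theorem 1 is due to Maddah-Ali and Niesen [3]. The choice $k\approx cD/M$ and the use of $\mathbb ED$ in Theorem 2 come from [1]. The integral comparison behind (3) replaces the three limit computations and the Hölder step used there.

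Order optimality for Zipf laws, with a different placement and a regime-by-regime analysis, is due to Ji, Tulino, Llorca and Caire [5]. The work closest to Theorem 4 is that of Zhang, Lin and Wang [6], who treat arbitrary popularity. Their conference version bounds the rate by $87R^*+2$, and their journal version removes the additive term. The threshold $1/(KM)$ and the placements in Theorem 4 are essentially theirs.

Averaging over permuted requests, and flattening popularities by discarding requests at random, go back to Niesen and Maddah-Ali [4]. The successive conditioning inequality is that of Yu, Maddah-Ali and Avestimehr [7, Lemma 2]; see also [8]. Weighting conditional entropies by request probabilities appears in [9]. What Theorem 4 adds is the combination of these tools with the single cap $\lambda$, which removes the need for the virtual systems and the merging of contents in [6].
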